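# The Order of Independence Required by the Central Limit Theorem for the SNR at the Wiener Filter Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\beta_K=\mathbf y^*(\mathbf Y\mathbf Y^*+\rho\mathbf I)^{-1}\mathbf y$ be the Signal to Noise Ratio of a Wiener receiver facing $K$ interferers, with $\rho>0$ fixed and dimension proportional to $K$. Kammoun, Kharouf, Hachem and Najim proved that $\beta_K$ is asymptotically Gaussian when $[\mathbf y\ \mathbf Y]$ has independent entries with a variance profile. Their variance formula involves a $K\times K$ matrix $\mathbf A$. We show that the spectral radius $\kappa_K$ of this matrix determines how much independence the theorem needs. Put $r_K^*=4\log K/\log(1/\kappa_K)$. If $r\ge r_K^*+C\log\log K$, the theorem holds for every array of $r$-wise independent entries. If $r\le r_K^*-C\log\log K$, there are $r$-wise independent arrays whose SNR lies below every fixed quantile of the Gaussian approximation with probability tending to one. We assume that the entry law has an exponential moment, that the profile is bounded, and that the variances of the user of interest and the average interference power stay away from zero.

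## 1. Introduction

A receiver observes the $N$ dimensional vector $\boldsymbol\Sigma\mathbf s+\mathbf n$, where $\mathbf s$ carries $K+1$ uncorrelated unit power symbols and $\mathbf n$ is a white noise of variance $\rho$. If $\boldsymbol\Sigma=[\mathbf y\ \mathbf Y]$, the Wiener estimate of the first symbol has Signal to Noise Ratio (SNR)
$$\beta_K=\mathbf y^*\mathbf Q\mathbf y,\qquad \mathbf Q=(\mathbf Y\mathbf Y^*+\rho\mathbf I_N)^{-1}.$$
Multiple antenna, CDMA and MC-CDMA transmissions lead to the model
$$\boldsymbol\Sigma=\frac1{\sqrt K}\,[\sigma_{nk}W_{nk}]_{n=1,k=0}^{N,K},$$
in which the variance profile $(\sigma_{nk}^2)$ is deterministic. For i.i.d. $W_{nk}$, the Central Limit Theorem (CLT) of [1, 2] states that $\sqrt K(\beta_K-\bar\beta_K)/\Theta_K\to\mathcal N(0,1)$, with explicit $\bar\beta_K$ and $\Theta_K$. Its main use is to predict outage probabilities.

Signatures, however, are usually pseudo-random. A standard measure of their quality is the order of independence: the array $\mathbf W=[W_{nk}]$ is *$r$-wise independent* if any $r$ of its entries are i.i.d. with the prescribed law. We determine how small $r$ can be.

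- The CLT holds for all $r$-wise independent arrays above an explicit threshold $r_K^*$, and can fail completely below it. The transition has width $O(\log\log K)$.
- Below the threshold, the worst error of the approximation $\bar\beta_K$ is $\kappa_K^{r/8}$, up to logarithmic factors.
- In the counterexamples the entries of $\mathbf Y$ remain fully independent.

**About the literature.** Earlier CLTs for the SNR [3, 4] also assume independent entries. Recent resolvent estimates such as [5] allow dependence inside a column but keep the columns independent. Matrices built from linear codes were studied at the level of the limiting spectrum in [6]. The closest work on limited independence that we know is [7]. It treats symmetric sign matrices, and obtains a distance $O(1/r)$ to the semicircle law for $r$ up to order $\log N$, as well as Gaussian moments for traces of fixed powers. We know of no earlier threshold, or matching counterexample, for the SNR.

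Several of our tools are borrowed. Expansions over non-backtracking or self-avoiding paths, and their enumeration by diagrams, appear in [8, 9]. The matrix $\mathbf F$ of Section 4 comes from [10]. Rounding a correlated Gaussian vector is used in [11], and our use of Markov's polynomial inequality is in the spirit of [12]. The passage from approximate to exact $r$-wise independence by Farkas' lemma follows O'Donnell and Zhao [13]. Their general bound loses a factor $e^r$, which is a power of $K$ here, so we replace it by an estimate specific to the problem.

Section 2 recalls the deterministic quantities. The results are stated in Section 3, proved in Section 4 and illustrated in Section 5.

## 2. SNR Deterministic Approximation

Throughout, $\rho>0$ is fixed and $K/N\to\alpha\in(0,\infty)$. We make two assumptions.

**A1.** The entries have a fixed law $\nu$ on $\mathbb C$, with $\mathbb EW=\mathbb EW^2=0$, $\mathbb E|W|^2=1$ and $\mathbb Ee^{c|W|}<\infty$ for some $c>0$.

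**A2.** There are constants $0<\sigma_{\min}\le\sigma_{\max}$ such that
$$0\le\sigma_{nk}\le\sigma_{\max},\qquad \sigma_{n0}\ge\sigma_{\min},\qquad \frac1{NK}\sum_{n=1}^N\sum_{k=1}^K\sigma_{nk}^2\ge\sigma_{\min}^2 .$$

Assumption A1 covers complex Gaussian entries, square QAM, and PSK with at least three points.

**Proposition 1** ([14]; see [2, Th. 1]). *The system*
$$\frac1{t_n}=\rho\Big(1+\frac1K\sum_{k=1}^K\sigma_{nk}^2\tilde t_k\Big),\qquad \frac1{\tilde t_k}=\rho\Big(1+\frac1K\sum_{n=1}^N\sigma_{nk}^2t_n\Big),\tag{1}$$
*for $1\le n\le N$ and $1\le k\le K$, has a positive solution, given by the values at $-\rho$ of the Stieltjes transforms constructed in [14].*

Let $\mathbf T=\operatorname{diag}(t_n)$, $\widetilde{\mathbf T}=\operatorname{diag}(\tilde t_k)$ and $\mathbf D_k=\operatorname{diag}(\sigma_{1k}^2,\dots,\sigma_{Nk}^2)$. The quantities of [1] are
$$\bar\beta_K=\tfrac1K\operatorname{tr}\mathbf D_0\mathbf T,\qquad \boldsymbol\Delta=(\rho\widetilde{\mathbf T})^{-2},\qquad \mathbf g=\big[\tfrac1K\operatorname{tr}\mathbf D_0\mathbf D_k\mathbf T^2\big]_{k=1}^K,$$
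$$\mathbf A=\boldsymbol\Delta^{-1}\big[\tfrac1{K^2}\operatorname{tr}\mathbf D_k\mathbf D_l\mathbf T^2\big]_{k,l=1}^K,$$
$$\Theta_K^2=(\mathbb E|W|^4-1)\tfrac1K\operatorname{tr}\mathbf D_0^2\mathbf T^2+\tfrac1K\mathbf g^{\mathrm T}(\mathbf I-\mathbf A)^{-1}\boldsymbol\Delta^{-1}\mathbf g .$$

## 3. SNR Fluctuations: the Independence Threshold

Let $\kappa_K$ be the spectral radius of $\mathbf A$. It stays in a compact subset of $(0,1)$, as shown in Section 4.1. Define
$$r_K^*=\frac{4\log K}{\log(1/\kappa_K)},\qquad\text{so that}\qquad \kappa_K^{r_K^*/8}=K^{-1/2}.$$
The integer $r=r_K\ge1$ may depend on $K$. All constants depend only on $\alpha,\rho,\sigma_{\min},\sigma_{\max}$ and $\nu$.

**Theorem 1.** *Under A1 and A2, there is a constant $C_1$ with the following properties.*

1) *If $r\ge r_K^*+C_1\log\log K$, every sequence of $r$-wise independent arrays satisfies*
$$\sqrt K\,\frac{\beta_K-\bar\beta_K}{\Theta_K}\longrightarrow\mathcal N(0,1)\quad\text{in distribution.}$$

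2) *If $r\le r_K^*-C_1\log\log K$, there is a sequence of $r$-wise independent arrays for which*
$$\sqrt K\,\frac{\beta_K-\bar\beta_K}{\Theta_K}\longrightarrow-\infty\quad\text{in probability.}$$

The next theorem describes every order of independence.

**Theorem 2.** *Under A1 and A2, there is a constant $C_0$ with the following properties.*

1) *For large $K$, every $r$-wise independent law $\mu$ satisfies*
$$\mathbb E_\mu|\beta_K-\bar\beta_K|\le C_0K^{-1/2}+(\log K)^{C_0}\kappa_K^{r/8},$$
$$|\mathbb E_\mu\beta_K-\bar\beta_K|\le(\log K)^{C_0}\big(K^{-1}+\kappa_K^{r/4}\big).$$

2) *For every real sequence with $|h_K|\le(\log K)^{-C_0}\kappa_K^{r/8}$, there are $r$-wise independent arrays such that $\sqrt K(\beta_K-\bar\beta_K-h_K)$ is tight. In these arrays the entries $(W_{nk})_{k\ge1}$ are i.i.d.*

For a separable profile, $\mathbf A$ has rank one and its spectral radius is its trace. This gives:

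**Corollary 1.** *Assume A1, A2 and $\sigma_{nk}^2=d_n\tilde d_k$. Then both theorems hold with*
$$\kappa_K=\rho^2\Big(\frac1K\sum_{n=1}^Nd_n^2t_n^2\Big)\Big(\frac1K\sum_{k=1}^K\tilde d_k^2\tilde t_k^2\Big).$$

**Remark 1.** The threshold $r_K^*$ does not depend on $\nu$, although the variance $\Theta_K^2$ does.

**Remark 2.** Suppose that $r/r_K^*$ converges to a number in $(1/2,1)$. The mean SNR is then $\bar\beta_K+o(K^{-1/2})$ for every $r$-wise independent array. Yet an outage probability predicted to be $1\%$ can tend to one.

**Remark 3.** For PSK entries, multiply each row of a counterexample by an independent PSK symbol. This preserves $\beta_K$ and the stated independence properties, and it makes the first column i.i.d. Both $\mathbf y$ and $\mathbf Y$ then have exactly the laws assumed in [1]. Only their mutual independence has been weakened.

## 4. Proofs

We take $K$ large and drop it from the subscripts. Unless another law is indicated, $\mathbb E$, $\mathbb P$ and $\|\cdot\|_p$ refer to the i.i.d. array. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $x\lesssim x'$ for $x\le(\log K)^Cx'$.

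### 4.1. The underlying graph

View the entries of $\mathbf W$ as the edges of the complete bipartite graph between rows and columns. Column $0$ is the *root* $o$, and $V$ is the set of the other $N+K$ vertices.

Put $\eta=\sqrt\rho$. Let $m_n=\eta t_n$ on rows and $m_k=\eta\tilde t_k$ on columns, and let $\mathbf M=\operatorname{diag}(m_u)_{u\in V}$. By (1), $c\le m_u\le C$. Let $\mathbf F$ be the symmetric matrix on $V$ with $F_{nk}=F_{kn}=m_nm_k\sigma_{nk}^2/K$ and zero diagonal blocks. System (1) reads
$$\sum_{v\in V}F_{uv}=1-\eta m_u.\tag{2}$$
The norm $\lambda=\|\mathbf F\|$ lies between the average and the largest row sum, so $c\le\lambda\le1-c$.

Let $a_n=m_n\sigma_{n0}^2\in[c,C]$, and extend $\mathbf a$ by zero on columns. Conjugating the column block of $\mathbf F^2$ by $\operatorname{diag}(m_k)$ gives $\mathbf A$. Moreover $(\mathbf F\mathbf a)_k=\rho m_kg_k$ and $\boldsymbol\Delta^{-1}=\rho\operatorname{diag}(m_k^2)$. Therefore
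$$\kappa=\lambda^2,\qquad \Theta^2=\frac1{\rho K}\Big((\mathbb E|W|^4-1)|\mathbf a|^2+\sum_{k\ge1}\mathbf a^{\mathrm T}\mathbf F^{2k}\mathbf a\Big).\tag{3}$$
Since A2 gives $|\mathbf F\mathbf a|^2\ge cK$, we have $c\le\Theta\le C$.

The matrix $\boldsymbol\Phi=\mathbf F/\lambda$ satisfies
$$(\boldsymbol\Phi^\ell)_{uv}\le\frac CK\quad(\ell\ge1),\qquad \sum_{n,n'\text{ rows}}(\boldsymbol\Phi^\ell)_{nn'}\ge cK\quad(\ell\text{ even}).\tag{4}$$
The first bound is clear for $\ell=1$. For $\ell\ge2$ it holds because $\|\boldsymbol\Phi\|=1$ and the columns of $\boldsymbol\Phi$ have norm $O(K^{-1/2})$. For the second bound, test $\boldsymbol\Phi^\ell$ on a nonnegative unit Perron vector of the row block of $\boldsymbol\Phi^2$. The entries of this vector are $O(K^{-1/2})$ by the first bound.

Give the edge $\{n,k\}$ the weight $\phi_{nk}=\Phi_{nk}$ if $k\ge1$, and $\phi_{n0}=a_n/K$. Set $B_{nk}=\overline{B_{kn}}=\sqrt{\phi_{nk}}\,W_{nk}$. Let $\mathbf B$ be the resulting Hermitian matrix on $V$, and let $\mathbf b=(B_{uo})_{u\in V}$, which vanishes on columns. With $\zeta=-i\sqrt\lambda$,
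$$\eta\mathbf M-\zeta\mathbf B=\mathbf M^{1/2}\begin{pmatrix}\eta\mathbf I&i\mathbf Y\\ i\mathbf Y^*&\eta\mathbf I\end{pmatrix}\mathbf M^{1/2}.$$
Its inverse $\mathbf G$ therefore satisfies, for every value of $\mathbf W$,
$$\|\mathbf G\|\le C,\qquad \eta\beta=\mathbf b^*\mathbf G\mathbf b.\tag{5}$$

A *path* has distinct vertices. For $\gamma=(u_0,\dots,u_\ell)$ write $B_\gamma=\prod_iB_{u_{i-1}u_i}$. Let $\Pi_\ell(u,v)$ be the sum of $B_\gamma$ over the paths of length $\ell$ from $u$ to $v$ in $V$. The matrices $\boldsymbol\Pi_\ell$ are Hermitian and $\boldsymbol\Pi_0=\mathbf I$. For $u\ne v$,
$$0\le(\boldsymbol\Phi^\ell)_{uv}-\mathbb E|\Pi_\ell(u,v)|^2\le C\ell^2/K^2.\tag{6}$$
Indeed, distinct paths are orthogonal. By (4), the vertex sequences with a repetition at two given positions contribute at most $C/K^2$ to $(\boldsymbol\Phi^\ell)_{uv}$.

### 4.2. A moment bound

A *walk* will mean a non-backtracking walk, of length between $1$ and $\log^2K$, that can visit $o$ only at its ends. A *diagram* $\Gamma$ is an ordered family of walks, and $|\Gamma|$ is their total length.

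The multiplicity of an edge is the number of times it is traversed. An edge of multiplicity one is *single*. Let $\deg u$ be the sum of the multiplicities of the edges at $u$. A vertex $u\ne o$ is *exposed* if it lies on a single edge. Put
$$\chi(\Gamma)=\#\{\text{vertices}\ne o\}-\tfrac12\#\{\text{exposed vertices}\}-\tfrac12|\Gamma|.$$
Equivalently,
$$\chi(\Gamma)=\sum_{u\ne o}\chi_u-\tfrac14\deg o,\qquad \chi_u=1-\tfrac12\mathbf 1_{u\text{ exposed}}-\tfrac14\deg u.\tag{7}$$

A *monomial* $X_\Gamma$ is a product, over all steps of $\Gamma$, of factors $\sqrt{\phi_e}\,\varphi(W_e)$, where $e$ is the edge traversed. The function $\varphi$ may depend on $\Gamma$ and on the step. It must be centered, with $\|\varphi(W)\|_2\le1$ and $\|\varphi(W)\|_k\le Ck^2$ for all $k$. By A1, the functions $w$, $\bar w$ and $c(|w|^2-1)$ qualify.

**Lemma 1.** *Let $p$ be even, $pj\le\log^5K$ and $|\chi|\le j$. Let $\mathcal D$ be a set of diagrams made of $j$ walks, with $\chi(\Gamma)\le\chi$. Choose one monomial and one coefficient $|c_\Gamma|\le1$ for each diagram. Then*
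$$\Big\|\sum_{\Gamma\in\mathcal D}c_\Gamma X_\Gamma\Big\|_p\le(\log K)^{Cj}K^{\chi}.$$

*Proof.* Expand the $p$-th moment over the diagrams $U=(\Gamma_1,\dots,\Gamma_p)$, which have $s=pj$ walks. Only those without single edges contribute. In such a $U$, every exposed vertex of a $\Gamma_i$ belongs to another $\Gamma_{i'}$. Hence $\chi(U)\le p\chi$.

Let $U$ have $v$ non-root vertices and $e$ distinct edges. Put
$$x=|U|-2e\ge0,\qquad g=e-v\ge-s,\qquad q=2s+2g+x .$$
The bound on $g$ holds because there are at most $s$ connected components. We have $\chi(U)=s-q/2$, so $q\ge q_0:=2(s-p\chi)\in[0,4s]$.

Call *nodes* the root, its neighbors, the ends of the walks, and the vertices lying on at least three distinct edges. Every other vertex lies on exactly two edges. The graph thus consists of $e_0$ chains joining nodes. If $v_0$ is the number of non-root nodes, then $e_0-v_0=g$ and $2e_0\ge3(v_0-4s)$. It follows that $v_0,e_0,x\le C(s+q)$.

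The walks do not backtrack, so they traverse whole chains, at most $2e_0+x$ times in all. Up to relabeling of the non-root vertices, $U$ is determined by the ends and lengths of the chains and by the list of oriented chains followed by each walk. These are $O(s+q)$ data, each with at most $(\log K)^C$ possible values. There are therefore at most $(\log K)^{C(s+q)}$ shapes for a given $q$.

Fix a shape. An edge of multiplicity two contributes at most its weight to the expectation. The multiplicities exceeding two add up to at most $3x$. By Hölder's inequality, the expectation is at most
$$\big((\log K)^CK^{-1/2}\big)^x\prod_{\text{edges}}\phi$$
in modulus. Summing over the inner labels of a chain gives at most $C/K$, by (4); a chain at the root is one edge and obeys the same bound. Summing over the node labels gives $(N+K)^{v_0}$. The resulting power of $K$ is $v_0-e_0-x/2=s-q/2$. The moment is thus at most
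$$\sum_{q\ge q_0}(\log K)^{C(s+q)}K^{s-q/2}\le(\log K)^{C's}K^{p\chi}.\qquad\blacksquare$$

We record one bound on $\chi$. If $\Gamma$ is connected and avoids $o$, then
$$\chi(\Gamma)\le1,\qquad\text{and}\quad\chi(\Gamma)\le\tfrac12\ \text{ if $\Gamma$ has a single edge.}\tag{8}$$
To see this, delete the single edges, and let $l$ components remain. The vertices outnumber the remaining edges by at most $l$. If nothing was deleted, $l=1$. Otherwise each component has an exposed vertex and at least $l-1$ edges were deleted, so $\chi\le l-l/2-(l-1)/2$.

### 4.3. Expansion of the SNR

Let $d_*=\lceil r^*\rceil$, so that $\lambda^{d_*/2}\le1/K$. For $1\le d\le d_*$, define
$$\mathbf G_d=\sum_{\ell<d}\zeta^\ell\boldsymbol\Pi_\ell,\qquad \mathbf R_d=\mathbf I-(\eta\mathbf M-\zeta\mathbf B)\mathbf G_d,$$
$$P_d=\eta^{-1}\mathbf b^*(\mathbf G_d+\mathbf G_d\mathbf R_d)\mathbf b .$$
Let $\mathbf J$ be the diagonal matrix equal to $1$ on rows and $-1$ on columns. Conjugation by $\mathbf J$ sends each of $\mathbf G$ and $\mathbf G_d$ to its adjoint. Hence
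$$\mathbf G=\mathbf G_d+\mathbf G_d\mathbf R_d+\mathbf J\mathbf R_d^*\mathbf J\,\mathbf G\,\mathbf R_d .$$
By (5), for every value of $\mathbf W$,
$$|\beta-P_d|\le C|\mathbf R_d\mathbf b|^2.\tag{9}$$
Both $P_d$ and $|\mathbf R_d\mathbf b|^2$ are polynomials of degree at most $2d+2$ in the entries and their conjugates.

**Lemma 2.** *For $1\le d\le d_*$,*
$$\big\||\mathbf R_d\mathbf b|^2\big\|_2\lesssim\lambda^d+K^{-1},\qquad \|\mathbf b^*\mathbf G_d\mathbf R_d\mathbf b\|_2\lesssim\lambda^{d/2}+K^{-1}.$$

*Proof.* For $\ell\ge1$, the entry $(u,v)$ of $\mathbf B\boldsymbol\Pi_\ell$ is obtained by placing $u$ in front of a path. If $u$ is not on the path, we get $\Pi_{\ell+1}(u,v)$. If $u$ is its second vertex, we get
$$\sum_{\gamma}B_\gamma\sum_{u'\in V\setminus\gamma}\Phi_{uu'}|W_{uu'}|^2,$$
where $\gamma$ runs over the paths of length $\ell-1$ from $u$ to $v$. If $u$ occurs later on the path, we get a non-backtracking walk, which we call a *lollipop*.

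In the second case, write $|W|^2=1+(|W|^2-1)$ and complete the sum over $u'$ using (2). This gives
$$\mathbf B\boldsymbol\Pi_\ell=\boldsymbol\Pi_{\ell+1}+\lambda^{-1}(\mathbf I-\eta\mathbf M)\boldsymbol\Pi_{\ell-1}+\mathbf E_\ell,$$
where $\mathbf E_\ell$ collects the lollipops, the terms in $|W|^2-1$, and the corrections $-B_\gamma\sum_{u'\in\gamma}\Phi_{uu'}$. Since $\zeta^2=-\lambda$, the sum defining $\mathbf R_d$ telescopes:
$$\mathbf R_d=\zeta^d\boldsymbol\Pi_d+\zeta^{d-1}(\mathbf I-\eta\mathbf M)\boldsymbol\Pi_{d-1}+\sum_{\ell=1}^{d-1}\zeta^{\ell+1}\mathbf E_\ell .$$
Thus $(\mathbf R_d\mathbf b)_u$ is a sum of monomials of three types:

- (i) paths from $u$ to $o$, with coefficients $O(\lambda^{d/2}+d/K)$;
- (ii) lollipops from $u$ to $o$, with coefficients $O(1)$;
- (iii) paths $(u',u,\dots,o)$ whose first step carries $c(|W|^2-1)$, with coefficients $O(K^{-1/2})$.

Apply (7) to a pair of such walks. The root contributes $-1/2$. A vertex that is interior to some walk lies on two distinct edges, so it contributes at most $0$, and at most $-1/4$ if its degree is $3$. Any other vertex contributes at most $1/4$ for each walk starting there. We obtain three bounds.

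- Every pair has $\chi\le0$.
- A lollipop from $u$, paired with a path or a lollipop from $u$, has $\chi\le-1$. Indeed, $u$ lies on three distinct edges and has degree $4$ or $6$, so $\chi_u\le-1/2$.
- A path from $u$, paired with a walk of type (iii), has $\chi\le-1/2$, since $\deg u=3$.

For the first estimate of the lemma, split $\mathbf R_d\mathbf b$ by type and apply Lemma 1 to the three squared norms. For the second, note that $(\mathbf b^*\mathbf G_d)_u$ is a sum over paths between $o$ and $u$ with bounded coefficients, and apply Lemma 1 again. $\blacksquare$

Put $Z_0=|\mathbf b|^2-\eta\bar\beta=K^{-1}\sum_na_n(|W_{n0}|^2-1)$. For $k\ge1$, put $Z_k=\mathbf b^*\boldsymbol\Pi_{2k}\mathbf b$. This is the sum of $B_\gamma$ over the oriented cycles of length $2k+2$ through $o$. The $Z_k$ are real, centered and orthogonal. By $\mathbb EW^2=0$, (4) and (6), we have $\mathbb EZ_k^2\le C/K$ and
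$$\mathbb EZ_k^2=K^{-2}\mathbf a^{\mathrm T}\boldsymbol\Phi^{2k}\mathbf a+O(k^2/K^2)\qquad(k\ge1).\tag{10}$$
Let $S_L=\eta^{-1}\sum_{k=0}^L(-\lambda)^kZ_k$ and $L_*=\lfloor(d_*-1)/2\rfloor$. Inequality (9) and Lemma 2, with $d=d_*$, give
$$\|\beta-\bar\beta-S_{L_*}\|_2\lesssim K^{-1}.\tag{11}$$

### 4.4. Proof of Theorems 2-1) and 1-1)

Let $\mu$ be $r$-wise independent. It gives polynomials of degree at most $r$ their i.i.d. expectation. For $r<8$, Theorem 2-1) follows from $0\le\beta\le|\mathbf y|^2/\rho$, so assume $r\ge8$.

Take $d=\min(\lfloor r/4\rfloor-1,d_*)$ and $L\le\min(d,L_*)$. By (9) and the Cauchy–Schwarz inequality,
$$\mathbb E_\mu|\beta-\bar\beta-S_L|\le C\,\mathbb E|\mathbf R_d\mathbf b|^2+\|P_d-\bar\beta-S_L\|_2 .$$
The right side involves only the i.i.d. law. Using (9) once more, then Lemma 2 and (11), we get
$$\mathbb E_\mu|\beta-\bar\beta-S_L|\le C\lambda^LK^{-1/2}+(\log K)^C(\kappa^{r/8}+K^{-1}).\tag{12}$$
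The choice $L=0$ gives the first bound of Theorem 2-1).

For the second bound, take $d=\min(\lfloor r/2\rfloor-1,d_*)$. Then (9) gives $|\mathbb E_\mu\beta-\mathbb E\beta|\le2C\,\mathbb E|\mathbf R_d\mathbf b|^2$, and we conclude by Lemma 2 and (11).

Now assume $r\ge r^*+C_1\log\log K$. For large $C_1$, the last term of (12) is $o(K^{-1/2})$. Fix $L$ and $p$. For large $K$, the $p$-th moment of $\sqrt KS_L$ is the same under $\mu$ as under the i.i.d. law.

In $\sqrt KS_L$, a term with $l$ non-root vertices has a coefficient $O(K^{-l/2})$. A product of $p$ terms has expectation zero unless each non-root vertex occurs in at least two of them. The products in which some such vertex occurs three times or more contribute $O(K^{-1/2})$ in total.

In the remaining products, every cycle is covered by exactly one other cycle. The two orientations must be opposite, because $\mathbb EW^2=0$. The terms of $Z_0$ are paired with each other. Dropping the condition that different pairs be disjoint outside $o$ changes the sum by $o(1)$. Thus the moments of $\sqrt KS_L$ agree, up to $o(1)$, with those of $\mathcal N(0,K\mathbb ES_L^2)$.

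By (3) and (10), $K\mathbb ES_L^2=\Theta^2+O(\lambda^{2L})+o(1)$. Letting $K\to\infty$ and then $L\to\infty$ in (12) proves Theorem 1-1). $\blacksquare$

### 4.5. Proof of Theorems 2-2) and 1-2)

If $r\ge r^*$, then $|h|\le K^{-1/2}$ and the i.i.d. array works. Assume $r<r^*$, and write $\mathbf W=[\mathbf w\ \mathbf W']$. Put
$$\ell=2\lceil r/4\rceil,$$
and let $\boldsymbol\Pi$ be the row block of $\boldsymbol\Pi_\ell$. It is Hermitian, has zero diagonal and depends only on $\mathbf W'$. We shall give $\mathbf w$ a conditional covariance close to $\mathbf I+\theta\boldsymbol\Pi$, and then correct the law to make it exactly $r$-wise independent.

**Step 1: a perturbed law.** By (8) and Lemma 1, $\mathbb E\operatorname{tr}\boldsymbol\Pi^j\le K(\log K)^{Cj}$ for $j=2\lceil\log^4K\rceil$. Hence, for some constant $C_2$,
$$\mathbb P\big(\|\boldsymbol\Pi\|>(\log K)^{C_2}\big)\le e^{-\log^4K}.\tag{13}$$
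Let $\tau=(\log K)^{-7}$, and let $\theta$ be real with $|\theta|\le\tau^2(\log K)^{-C_2}$. Let $\varphi(w)$ be $w\mathbf 1_{|w|\le\log^4K}$ minus its mean. This function is allowed in a monomial, and $\|\varphi(W)-W\|_2\le K^{-2}$. Define a law $\pi_\theta$ as follows.

- Draw $\mathbf W'$ with i.i.d. entries.
- If $\|\boldsymbol\Pi\|\le(\log K)^{C_2}$, draw a circular Gaussian vector with covariance $\tau^2\mathbf I+\theta\boldsymbol\Pi$. If all its entries have modulus at most $(\log K)^{-5}$, call it $\mathbf z$. In all other cases, set $\mathbf z=0$.
- Draw the $w_n$ independently, with densities $1+z_n\overline{\varphi(w)}+\bar z_n\varphi(w)$ with respect to $\nu$.

These densities lie in $[0,2]$. The exceptional cases have probability at most $e^{-c\log^4K}$.

**Step 2: the SNR under $\pi_\theta$.** Write $\beta=\mathbf w^*\boldsymbol\Xi\mathbf w$, where $\boldsymbol\Xi=K^{-1}\mathbf D_0^{1/2}\mathbf Q\mathbf D_0^{1/2}$. Both $\boldsymbol\Xi$ and its off-diagonal part $\boldsymbol\Xi^\circ$ have norm $O(1/K)$.

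Given $(\mathbf W',\mathbf z)$, the $w_n$ are independent, with means $z_n+O(K^{-2})$ and bounded fourth moments. So $\beta$ has conditional variance $O(1/K)$ and conditional mean
$$\operatorname{tr}\boldsymbol\Xi+2\operatorname{Re}\Big(\mathbb E[|W|^2\varphi(W)]\sum_n\Xi_{nn}\bar z_n\Big)+\mathbf z^*\boldsymbol\Xi^\circ\mathbf z+O(K^{-2}).$$
For the Gaussian vector, given $\mathbf W'$, the linear term is centered, the quadratic term has mean $\theta\operatorname{tr}\boldsymbol\Xi\boldsymbol\Pi$, and both have variance $O(1/K)$. Also, $\operatorname{tr}\boldsymbol\Xi=\mathbb E[\beta\mid\mathbf W']=\bar\beta+O_P(K^{-1/2})$ by (11). Under $\pi_\theta$, therefore,
$$\beta=\bar\beta+\theta\operatorname{tr}\boldsymbol\Xi\boldsymbol\Pi+O_P(K^{-1/2}).\tag{14}$$

Under the i.i.d. law, $\operatorname{tr}\boldsymbol\Xi\boldsymbol\Pi=\mathbb E[\beta\,\mathbf w^*\boldsymbol\Pi\mathbf w\mid\mathbf W']$ and $\|\mathbf w^*\boldsymbol\Pi\mathbf w\|_2\le C\sqrt K$. Insert (11). Up to an error of $L^1$ norm $\lesssim K^{-1/2}$, the trace equals
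$$\frac1{\eta K}\sum_{k=1}^{L_*}(-\lambda)^k\sum_{n\ne n'}\sqrt{a_na_{n'}}\;\Pi_{2k}(n,n')\,\Pi_\ell(n',n).$$
This is a sum over pairs of paths. If the second path is not the reverse of the first, the pair has a single edge. By (8) and Lemma 1, these pairs contribute $\lesssim K^{-1/2}$ in $L^2$.

The other pairs have $2k=\ell$ and give terms $|B_\gamma|^2$. Two such terms are independent unless the paths $\gamma,\gamma'$ meet, in which case the diagram $(\gamma,\gamma,\gamma',\gamma')$ is connected. By (8) and Lemma 1, the variance of this part is $\lesssim K^{-1}$. Consequently
$$\|\operatorname{tr}\boldsymbol\Xi\boldsymbol\Pi-\omega\|_1\lesssim K^{-1/2},\qquad \omega=\frac{(-\lambda)^{\ell/2}}{\eta K}\sum_{n\ne n'}\sqrt{a_na_{n'}}\;\mathbb E|\Pi_{nn'}|^2.\tag{15}$$
By (4) and (6), $|\omega|\ge c\lambda^{\ell/2}\ge c'\kappa^{r/8}$.

**Step 3: overlapping cycles.** The following estimate explains why cycles of length about $r/2$ can be used.

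**Lemma 3.** *Let $j\ge2$ be even. Let $\Gamma$ consist of $j$ cycles of length $\ell+2$ through $o$, whose $2j$ edges at $o$ are distinct. If $\Gamma$ has at most $r$ single edges, then $\chi(\Gamma)\le-j$.*

*Proof.* Let $k_u$ be the number of cycles through $u\ne o$, and put $c_u=k_u-2+\mathbf 1_{u\text{ exposed}}$. The $c_u$ are nonnegative integers, and (7) gives $\chi(\Gamma)=-j/2-\frac12\sum_uc_u$. We must show that $\sum_uc_u\ge j$.

Let $j'$ be the number of cycles that share an edge with another cycle. Since $2(\ell+2)>r$, we have $j'\ge j-1$. Follow each of these $j'$ cycles from $o$, and mark the start of its first shared edge and the end of its last shared edge.

The edges at $o$ are single, so the two marks are on distinct non-root vertices. Both vertices are exposed and have $k_u\ge2$. A marked vertex carries at most $k_u$ marks and has $c_u=k_u-1\ge k_u/2$. Summing over the $2j'$ marks gives $\sum_uc_u\ge j'$.

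Suppose equality holds. Then every vertex with $c_u>0$ lies on exactly two cycles and is marked by both. In particular, no non-root vertex lies on three cycles. Take one of the $j'$ cycles, and follow it from its first shared edge until it leaves the cycle sharing that edge. The vertex of separation has $c_u>0$, so it carries the second mark. Hence each of the $j'$ cycles shares edges with exactly one other, and $j'$ is even.

If $j'=j$, we are done. If $j'=j-1$, then $j'$ is odd and the inequality is strict, so again $\sum_uc_u\ge j$. $\blacksquare$

**Step 4: nonnegative test functions.** We first pass to a finite alphabet. Cut $[-K,K]^2\subset\mathbb C$ into $4K^6$ squares of side $K^{-2}$, and keep those of $\nu$-mass at least $K^{-9}$. The rest of the plane has mass $O(K^{-3})$; attach it to one of the kept squares. The *label* of an entry is its cell in this partition.

Let $\mathcal P$ be the real vector space spanned by the functions of at most $r$ labels, together with all functions of the labels of $\mathbf W'$.

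**Lemma 4.** *There is a constant $C_3$ such that, for $|\theta|\le(\log K)^{-C_3}$ and every nonnegative $P\in\mathcal P$,*
$$\mathbb E_{\pi_\theta}P\le(1+\delta)\,\mathbb EP,\qquad \delta=C/\log K .$$

*Proof.* Normalize $\mathbb EP=1$, and put $P_1=P-\mathbb E[P\mid\mathbf W']$. Then $\|P_1\|_1\le2$ and $\mathbb E_{\pi_\theta}P=1+\mathbb E_{\pi_\theta}P_1$.

The Hoeffding decomposition of $P_1$ involves only sets $S$ of at most $r$ entries. Each nonzero component is an alternating sum of the conditional expectations of $P$ given subsets of $S$. These are at most $K^{9r}$, because $P\ge0$ and the cells have mass at least $K^{-9}$. Since $r=O(\log K)$, it follows that $\|P_1\|_\infty\le e^{C\log^2K}$. For $p=2\lceil\log^2K\rceil$ and its conjugate exponent $p'$,
$$\|P_1\|_{p'}\le\|P_1\|_1^{1/p'}\|P_1\|_\infty^{1/p}\le C.\tag{16}$$

Expand the product of the densities of the $w_n$. Writing $z_I=\prod_{n\in I}z_n$ and $\varphi_I=\prod_{n\in I}\varphi(w_n)$, we obtain
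$$\mathbb E_{\pi_\theta}P_1=\sum_{I,I'}\mathbb E\Big[P_1\,\overline{\varphi_I}\,\varphi_{I'}\;\mathbb E_{\pi_\theta}[z_I\bar z_{I'}\mid\mathbf W']\Big].$$
Only the $e^{O(\log^2K)}$ disjoint pairs with $1\le|I|+|I'|\le r$ contribute, since $\varphi$ and $P_1$ are centered.

For the Gaussian vector, Wick's formula evaluates the inner expectation as $\theta^j\operatorname{per}\boldsymbol\Pi_{I,I'}$ if $|I|=|I'|=j$, and as zero otherwise. The exceptional cases of Step 1 alter this by at most $e^{-c\log^4K}$ in $L^1$. This follows from Cauchy–Schwarz: the Gaussian product has $L^2$ norm at most $1$, and bounding the paths term by term gives $\|\operatorname{per}\boldsymbol\Pi_{I,I'}\|_2\le e^{C\log^3K}$. Hence, uniformly in $P$ and in the admissible $\theta$,
$$\mathbb E_{\pi_\theta}P=\psi(\theta)+O(K^{-1}),\qquad \psi(\theta)=1+\sum_{1\le j\le r/2}\theta^j\,\mathbb E[P_1f_j],\tag{17}$$
where $f_j=\sum\overline{\varphi_I}\varphi_{I'}\operatorname{per}\boldsymbol\Pi_{I,I'}$ is summed over disjoint sets of size $j$. Each $f_j$ is real.

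Since $\phi_{n0}\ge c/K$, we can write $f_j=(CK)^j\sum c_\Gamma X_\Gamma$ with $|c_\Gamma|\le1$. Here $\Gamma$ runs over the families of $j$ cycles of length $\ell+2$ through $o$ with distinct edges at $o$. A monomial with more than $r$ single edges is orthogonal to $P_1$ and may be dropped. For even $j$, Lemmas 1 and 3 together with (16) then give
$$|\mathbb E[P_1f_j]|\le(\log K)^{Cj}.$$

Choose $\theta_0=(\log K)^{-C}$ with $C$ large. On $[-\theta_0,\theta_0]$, the last bound gives $\psi(\theta)+\psi(-\theta)\le3$. On the other hand, (17) and $P\ge0$ give $\psi(\pm\theta)\ge-1$. Thus $|\psi|\le4$ on this interval.

Markov's inequality states that a polynomial of degree $n$ bounded by $1$ on $[-1,1]$ has derivative bounded by $n^2$ there. It yields $|\psi(\theta)-1|\le r^2|\theta|/\theta_0$. For $|\theta|\le\theta_0/\log^3K$ this is $O(1/\log K)$, and the lemma follows from (17). $\blacksquare$

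**Step 5: exact independence.** Take $\theta=h/\omega$, so that $|\theta|\le C(\log K)^{-C_0}$. For large $C_0$, Lemma 4 applies, and (14) and (15) show that $\sqrt K(\beta-\bar\beta-h)$ is tight under $\pi_\theta$.

The linear form $P\mapsto(1+\delta)\mathbb EP-\mathbb E_{\pi_\theta}P$ is nonnegative on the nonnegative elements of $\mathcal P$. There are finitely many label arrays, so by Farkas' lemma this form is represented by a nonnegative measure $\xi$ on them. If $\hat\pi$ is the law of the labels under $\pi_\theta$, then
$$\hat\mu=\frac{\hat\pi+\xi}{1+\delta}$$
is a probability law that agrees with the i.i.d. law on $\mathcal P$.

Draw the labels from $\hat\mu$. Then draw the entries independently, each from $\nu$ conditioned on its cell. The resulting array is exactly $r$-wise independent, and $\mathbf W'$ is i.i.d.

With probability $1/(1+\delta)\to1$, this array can be coupled with a sample of $\pi_\theta$ having the same labels. In both arrays each entry has density at most $2$ with respect to $\nu$. So, with probability tending to one, no entry falls in the attached set of mass $O(K^{-3})$, and corresponding entries differ by at most $2K^{-2}$. By (5) and the resolvent identity, the two SNRs then differ by $O((1+|\mathbf b|^2)K^{-3/2})$. This proves Theorem 2-2).

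Finally, take $h=-(\log K)^{-C_0}\kappa^{r/8}$. If $r\le r^*-C_1\log\log K$ and $C_1$ is large, then $\sqrt Kh\to-\infty$. This proves Theorem 1-2). $\blacksquare$

## 5. Examples

**Equal powers at unit load.** Let $N=K$ and $\sigma_{nk}=1$. All the $m_u$ equal the positive root $m$ of $1/m-m=\sqrt\rho$, and $\kappa_K=m^4$. Therefore
$$r_K^*=\frac{\log K}{\operatorname{arcsinh}(\sqrt\rho/2)}.$$
The coefficient of $\log K$ is close to $2/\sqrt\rho$ for small $\rho$, so a quieter channel demands more independence.

| Input SNR $1/\rho$ | 0 dB | 10 dB | 20 dB |
|---|---|---|---|
| $r_K^*/\log K$ | 2.08 | 6.35 | 20.0 |

**Pseudo-random QPSK signatures.** Take a field of characteristic two with at least $N(K+1)$ elements. Evaluate a uniformly random polynomial of degree less than $r$ at $N(K+1)$ distinct points, and keep two bits of each value. This standard construction gives an $r$-wise independent QPSK array. By Theorem 1, a seed of $O(\log^2K)$ bits for the whole signature matrix is enough for the CLT.

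## 6. Conclusion

Under A1 and A2, full independence in the CLT for the Wiener filter SNR can be relaxed to $r$-wise independence down to $r=4\log K/\log(1/\kappa_K)+O(\log\log K)$, and no further. Below this level, the SNR can be displaced from its deterministic approximation by $\kappa_K^{r/8}$ in either direction, up to logarithmic factors.
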